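# D²/Exact-Diffusion Needs Warm-Up to Attain Its Exact Rate on Heterogeneous Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ nodes minimizes the average of smooth convex local costs using stochastic gradients. For this task, D²/Exact-Diffusion is regarded as removing the influence of the data heterogeneity $b^2$. Its best known transient stage is $O(n^3/(1-\beta)^2)$, where $1-\beta$ is the spectral gap. That bound treats $b$ as a constant and has no matching lower bound.

We ask how much heterogeneity remains when the learning-rate schedule and the averaged output are chosen as well as possible. We determine the worst-case error after $T$ iterations up to absolute constants, on every vertex-transitive network and over all schedules that first rise and then fall. The upper bound holds on every network. The heterogeneity term of decentralized SGD survives, with $T$ replaced by $T^2$, and so decays as $T^{-4/3}$. Linear warm-up attains this rate, whereas for bounded $b$ nonincreasing schedules leave a term of order $T^{-1}$. We also obtain sharp transient stages, such as $\Theta(n^5)$ on a ring in place of $O(n^7)$. Finally, rescaling the correction step during warm-up makes the heterogeneity term exponentially small.

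## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and $L$-smooth. Node $i$ observes gradients of $f_i$ with noise variance at most $\sigma^2$ and communicates only with its neighbors. The nodes start within distance $R$ of a minimizer $x^\star$. The data heterogeneity is measured by a bound $b^2$ on $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$.

The rate of decentralized SGD (D-SGD) contains a term of order $(b/((1-\beta)T))^{2/3}$ [5]. This term lengthens the *transient stage*, the time needed to reach the centralized error $\sigma R/\sqrt{nT}$. Yuan, Alghunaim and Huang [1] showed that D²/Exact-Diffusion [2, 3, 4] shortens the bound on the transient stage from $n^3/(1-\beta)^4$ to $n^3/(1-\beta)^2$. They attribute the gain to the removal of heterogeneity.

Their displayed rate has no $b$. Their proof, however, produces a term $(b/(1-\beta))^{2/3}/T$, which is absorbed by assuming $b=O(1)$. This term comes from initialization, so one might expect a better schedule or a discarded burn-in to erase it. **How much heterogeneity does D²/Exact-Diffusion actually remove?**

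### 1.1 Main Results

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of the weight matrix $W$. Define

$$\ell_j=\frac{1-\lambda_j}{1+\lambda_j},\qquad \delta=\ell_2,\qquad K=\sum_{j\ge2}\frac1{\ell_j},\qquad N(a)=1+\sum_{j\ge2}\min\Big\{1,\frac a{\ell_j}\Big\}.$$

Let $\gamma_\sigma$ be the positive root of $\gamma^2\sigma^2T\,N(\gamma L)=nR^2$, with $\gamma_\sigma=\infty$ if $\sigma=0$. The noise term is $\mathcal S=R^2/(\gamma_\sigma T)$. Since $1\le N(a)\le1+aK$,

$$\frac{\sigma R}{\sqrt{nT}}\le\mathcal S\lesssim\frac{\sigma R}{\sqrt{nT}}+\Big(\frac{LR^4\sigma^2K}{nT^2}\Big)^{1/3}.\tag{2}$$

We collect the terms that do not involve $b$ in

$$\mathcal B=\mathcal S+\frac{LR^2}{T}+\frac{LR^2}{\delta T^2}.$$

Let $\mathcal E(T)$ be the smallest worst-case error achievable with a unimodal schedule and an arbitrary weighted average of the iterates. Let $\mathcal E_\downarrow(T)$ be the same quantity for nonincreasing schedules. On every vertex-transitive network, we prove

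$$\mathcal E(T)\asymp\min\Big\{LR^2,\ \mathcal B+\Big(\frac{LR^4b^2}{\delta^2T^4}\Big)^{1/3}\Big\},\tag{3}$$

$$\mathcal E_\downarrow(T)\asymp\min\Big\{LR^2,\ \mathcal B+\frac{Rb}{\sqrt\delta\,T}\Big\}\qquad\text{if }b\le LR.\tag{4}$$

No logarithmic factors are hidden. The upper bounds hold on all networks.

**Comparison with D-SGD.** The two terms of (3) that contain $\delta$ explicitly are those of D-SGD with $T$ replaced by $T^2$; see Table 1.

| Method | Noise | Optimization | Heterogeneity |
|---|---|---|---|
| D-SGD [5, 6] | right side of (2) | $\frac1{\delta T}$ | $\big(\frac b{\delta T}\big)^{2/3}$ |
| D² [1] | $\frac\sigma{\sqrt{nT}}+\big(\frac{\sigma^2}{\delta T^2}\big)^{1/3}$ | $\frac1{\delta T}$ | $\big(\frac b\delta\big)^{2/3}\frac1T$ |
| **D², nonincreasing rate** (exact for $b\le1$) | $\mathcal S$ | $\frac1T+\frac1{\delta T^2}$ | $\frac b{\sqrt\delta T}$ |
| **D², warm-up** (exact) | $\mathcal S$ | $\frac1T+\frac1{\delta T^2}$ | $\big(\frac b{\delta T^2}\big)^{2/3}$ |
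| **D², rescaled correction** | $\mathcal S$ | $\frac1T+\frac1{\delta T^2}$ | $\frac b{\sqrt\delta T}e^{-\delta T/16}$ |

*Table 1. Rates for $L=R=1$ and $W\succeq0$, in which case $\delta\asymp1-\beta$. The first two rows bound averages of function values; Remark 2 treats that criterion.*

**Transient stage.** For bounded $b$, the transient stage is $O(nK^2)$ on every network. This is sharp on the standard topologies in Table 2. The last row shows that the bound of [1] is the best possible in terms of $n$ and $\beta$ alone.

| Network | Bound in [1] | This work |
|---|---|---|
| Ring | $O(n^7)$ | $\Theta(n^5)$ |
| 2D torus | $O(n^5)$ | $\Theta(n^3\log^2n)$ |
| 3D torus | $O(n^{13/3})$ | $\Theta(n^3)$ |
| $W=\beta I+\frac{1-\beta}n\mathbf 1\mathbf 1^T$ | $O(n^3/(1-\beta)^2)$ | $\Theta(n^3/(1-\beta)^2)$ |

*Table 2. Transient stages of D²/Exact-Diffusion for generally convex costs.*

### 1.2 Contributions

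- We prove a rate for D²/Exact-Diffusion that improves every network-dependent term in [1]. It does not require $\lambda_n$ to be bounded away from $-1$.
- We prove matching lower bounds that hold for all unimodal schedules and all averaging weights. To our knowledge, these are the first matching lower bounds for this algorithm in the generally convex scenario.
- We show that warm-up gives a polynomial improvement over every nonincreasing schedule.
- We give a one-line modification under which the transient stage depends only logarithmically on $b$.

### 1.3 Related Works

**Bias-corrected methods.** Gradient tracking has a convex rate comparable to that of [1]; see [8]. Huang and Pu [7] analyze the recursion studied here with decreasing rates and strongly convex costs, and they account for the motion of its dual fixed point as the rate changes. For exact gradients, ergodic bounds with a term $Rb/(\sqrt\delta T)$ are known for primal-dual methods [10], so the noiseless upper bound in (4) is essentially known. Warm-up is a common heuristic in distributed training [15].

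**Dependence on the spectrum.** Takezawa, Koloskova and Stich [6] obtain a full-spectrum upper bound like (2) for D-SGD. The ratio $n/N(a)$ is a relative of the effective number of neighbors in [9]. We use the same spectral accounting for the noise, and show that $N$ gives the exact term for D²/Exact-Diffusion.

**Lower bounds.** The lower bound in [1] concerns strongly convex D-SGD. For local SGD with a constant rate, asymmetric piecewise-quadratic costs turn noise into bias [12, 13]. We build on that idea with a cone that stores the bias in a nearly flat coordinate, where a final decay of the rate cannot erase it. Our instance with a shared minimizer and different Hessians is in the spirit of [14].

**Modified algorithms.** Regularization [11], multi-round gossip [1], and accelerated schemes [16, 17, 18] give faster rates in various regimes. Our lower bounds concern D²/Exact-Diffusion itself and do not restrict those methods.

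### 1.4 Notations

A bold symbol $\mathbf x$ is a real or complex matrix whose $i$th row belongs to node $i$, and $\bar x$ is the average of its rows. We use the normalized norm $|\mathbf x|^2=\frac1n\sum_i\|x_i\|^2$ and its inner product $\langle\cdot,\cdot\rangle$. The matrix $\nabla f(\mathbf x)$ has rows $\nabla f_i(x_i)$, and every row of $\mathbf x^\star$ is $x^\star$. We write $f^\star=f(x^\star)$, $P=I-\frac1n\mathbf 1\mathbf 1^T$ and $\iota=\sqrt{-1}$, and $\dagger$ denotes the pseudoinverse. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 2 Preliminaries and Assumptions

### 2.1 Weight Matrix

**Assumption 1 (Weight matrix).** We have $n\ge3$, and $W$ is nonnegative, symmetric and stochastic, with $\beta=\max\{|\lambda_2|,|\lambda_n|\}<1$.

Put $\bar W=(I+W)/2$, $M=\bar W^{-1}-I$ and $D=M^{1/2}$. The eigenvalues of $M$ are the $\ell_j$. Since $\operatorname{tr}W\ge0$, we have $\lambda_2\ge-1/2$, and hence $(1-\beta)/2\le\delta\le3$.

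We call $W$ *vertex-transitive* if the permutations commuting with it act transitively on the nodes. Every function of such a matrix has a constant diagonal.

### 2.2 D²/Exact-Diffusion Algorithm

Starting from $\mathbf x^{(0)}=\boldsymbol\psi^{(0)}=0$, the algorithm uses stochastic gradients $\mathbf g^{(k)}=\nabla f(\mathbf x^{(k)})+\mathbf s^{(k)}$ and iterates

$$\boldsymbol\psi^{(k+1)}=\mathbf x^{(k)}-\gamma_k\mathbf g^{(k)},\qquad \mathbf x^{(k+1)}=\bar W\big(\boldsymbol\psi^{(k+1)}+\mathbf x^{(k)}-\boldsymbol\psi^{(k)}\big).\tag{5}$$

This is Algorithm 1 of [1] with a deterministic schedule $\gamma_0,\dots,\gamma_{T-1}\in[0,1/L]$. A schedule is *unimodal* if it is nondecreasing up to some index and nonincreasing afterwards. Constant, step-decay and cosine schedules are unimodal, with or without warm-up.

### 2.3 Assumptions

**Assumption 2 (Costs).** Each $f_i$ is convex and $L$-smooth. Some minimizer $x^\star$ of $f$ satisfies $\|x^\star\|\le R$ and $|\nabla f(\mathbf x^\star)|\le b$.

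**Assumption 3 (Gradient noise).** Given the past, the rows of $\mathbf s^{(k)}$ are independent, have mean zero, and have second moments at most $\sigma^2$.

For a schedule and deterministic weights $w_0,\dots,w_T\ge0$ summing to one, let

$$\mathrm{Err}=\sup\Big\{\mathbb Ef\Big(\sum_kw_k\bar x^{(k)}\Big)-f^\star\Big\}.$$

The supremum is over all dimensions and all instances satisfying Assumptions 2 and 3. The quantity $\mathcal E(T)$ is the infimum of $\mathrm{Err}$ over weights and unimodal schedules, which may depend on $W,L,R,\sigma,b,T$. The quantity $\mathcal E_\downarrow(T)$ uses nonincreasing schedules instead.

## 3 Fundamental Transformation

The next lemma is a complex form of the decomposition in [1, 3]. It shows that D²/Exact-Diffusion is D-SGD with a complex weight matrix.

**Lemma 1 (Transformed recursion).** The iterates of (5) satisfy

$$\mathbf x^{(k+1)}+M\sum_{s=1}^{k+1}\mathbf x^{(s)}=\mathbf x^{(k)}-\gamma_k\mathbf g^{(k)}.\tag{6}$$

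With $\mathbf z^{(k)}=\mathbf x^{(k)}+\iota D\sum_{s=1}^k\mathbf x^{(s)}$ and $U=(I-\iota D)^{-1}$, this becomes

$$\mathbf z^{(k+1)}=U\big(\mathbf z^{(k)}-\gamma_k\mathbf g^{(k)}\big).\tag{7}$$

Moreover, $U^*U=\bar W$, and $\mathbf z'=U\mathbf z$ implies

$$|\mathbf z'|^2+|D\mathbf z'|^2=|\mathbf z|^2,\qquad \operatorname{Im}\mathbf z'-\operatorname{Im}\mathbf z=D\operatorname{Re}\mathbf z'.\tag{8}$$

(Proof is in Appendix A.)

**Remark 1 (Why $T$ becomes $T^2$).** Take exact gradients and $\gamma_k=\eta(k+1)$. A constant sequence solves (6) exactly when $\mathbf x=\bar W(\mathbf x-\eta\nabla f(\mathbf x))$. Under linear warm-up, the algorithm therefore has the biased fixed points of D-SGD with rate $\eta$. Its rates, however, sum to about $\eta T^2/2$ instead of $\eta T$.

## 4 Convergence Results: Generally-Convex Scenario

Let $\mathbf G=\nabla f(\mathbf x^\star)$ and $m=\lfloor T/2\rfloor$. Node $i$ outputs its own tail average $\hat x_i=\frac1{T-m}\sum_{k=m}^{T-1}x_i^{(k)}$. We compare the algorithm with a reference trajectory driven by $\mathbf G$ alone.

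**Lemma 2 (Descent and ergodic consensus).** Let Assumptions 1–3 hold and $T\ge2$. Suppose that $\gamma_k\le\gamma\le1/(2L)$ for all $k$, and that $\gamma_k\ge\gamma/2$ for $k\ge m$. Let a deterministic sequence satisfy

$$\mathbf p^{(k+1)}=U(\mathbf p^{(k)}-\gamma_k\mathbf G),\qquad \mathbf 1^T\mathbf p^{(0)}=0,\qquad|\operatorname{Re}\mathbf p^{(k)}|\le\nu_0 .$$

Put $\rho^2=R^2+|\mathbf p^{(0)}|^2+2\gamma LT\nu_0^2+2\gamma^2\sigma^2TN(\gamma L)/n$. Then

$$\frac1n\sum_i\mathbb Ef(\hat x_i)-f^\star\le\rho^2\Big(\frac6{\gamma T}+\frac{64L}{\delta T^2}\Big).\tag{9}$$

(Proof is in Appendix B.1.)

**Theorem 1 (Convergence property).** Let Assumptions 1–3 hold. In each case below, suppose that $\gamma LT\ge1$.

(a) *Linear warm-up.* Let $\gamma_b=(R^2\delta^2T/(Lb^2))^{1/3}$, $\gamma=\min\{1/(2L),\gamma_\sigma,\gamma_b\}$ and $\gamma_k=\gamma(k+1)/T$. Then

$$\frac1n\sum_i\mathbb Ef(\hat x_i)-f^\star\lesssim\mathcal B+\Big(\frac{LR^4b^2}{\delta^2T^4}\Big)^{1/3}.$$

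(b) *Constant rate.* Let $\gamma_k=\gamma=\min\{1/(2L),\gamma_\sigma,R\sqrt\delta/b\}$. Then the same quantity is $\lesssim\mathcal B+Rb/(\sqrt\delta T)$.

(Proof is in Appendix B.2.)

The initial point has error at most $LR^2/2$. If $\gamma LT<1$, the right sides above exceed that value. Together with Jensen's inequality, Theorem 1 therefore gives the upper bounds in (3) and (4) on every network.

**Remark 2 (Averaged function values).** The criterion in [1] averages function values over time. Appendix B.1 also bounds the tail average of $\frac1n\sum_i\mathbb Ef(x_i^{(k)})-f^\star$. Theorem 1 holds for that criterion with $LR^2/(\delta T)$ in place of $LR^2/(\delta T^2)$. Since $K\ge1/\delta$, the transient stages below are unchanged.

## 5 Lower Bounds and the Transient Stage

In Lemmas 3–6 and Theorem 2, $W$ is vertex-transitive. Fix a schedule and weights, and write $\Gamma_k=\sum_{s<k}\gamma_s$.

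Let the $p$ columns of $Q$ be an orthonormal basis of the $\delta$-eigenspace of $M$, and put $\Theta=\sqrt{n/p}\,Q$. Because $QQ^T$ has constant diagonal, the rows $\theta_i$ of $\Theta$ are unit vectors. They satisfy $\sum_i\theta_i=0$, and $M\Theta=\delta\Theta$.

**Lemma 3 (Quadratic instances).**

(a) If $\Gamma\ge1/L$ and $\sum_{k:\Gamma_k\le\Gamma}w_k\ge1/2$, then $\mathrm{Err}\gtrsim R^2/\Gamma$.

(b) If $\sum_{k\le t}w_k\ge3/4$, then $\mathrm{Err}\gtrsim LR^2/(1+\delta t^2)$.

(Proof is in Appendix C.1.)

The remaining terms need a cost that remembers past disagreement. For $x=(u,v)$ with $u\in\mathbb R$, define the *ratchet*

$$\varphi(u,v)=\frac\Lambda2\operatorname{dist}^2\big((u,v),\mathcal C\big)+\frac\mu2u^2,\qquad\mathcal C=\{(u,v):\|v\|\le\epsilon u\}.$$

For $0<\Lambda,\mu\le L/2$, this function is convex, $L$-smooth and minimized at the initial point $0$. Any excursion of $v$ outside the cone pushes $u$ upward, and only the weak curvature $\mu$ pulls it back. We use two instances, both with $f=\varphi$:

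- **Instance H:** $v\in\mathbb R^p$, $f_i=\varphi+b\,\theta_i^Tv$, and the gradients are exact.
- **Instance N:** $v\in\mathbb R$, $f_i=\varphi$, and independent $\mathcal N(0,\sigma^2)$ noise is added to the $v$-derivatives.

For a given $t$, put

$$a_k=\frac1n\sum_i\mathbb E\|v_i^{(k)}\|,\qquad\bar a=\frac1{\Gamma_t}\sum_{k<t}\gamma_ka_k .$$

**Lemma 4 (Ratchet).** Let $t\le T$, $\Gamma\ge\Gamma_t$ and $1/\Gamma_t\le\Lambda\le L/2$. Set $\epsilon^2=1/(2\Lambda\Gamma_t)$ and $\mu=1/(4\Gamma)$. Let $\omega$ be the total weight of the indices $k\ge t$ with $\Gamma_k\le\Gamma$. For either instance,

$$\mathrm{Err}\gtrsim\omega^2\,\frac{\Gamma_t}\Gamma\,\Lambda\bar a^2 .$$

(Proof is in Appendix C.2.)

By (6), the correction that cancels $\gamma_k\mathbf G$ is a sum of past disagreements. The nodes must therefore disagree while they build it up.

**Lemma 5 (Disagreement caused by heterogeneity).** Suppose that the schedule is unimodal and $L\Gamma_t\ge8$. In Instance H,

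$$\bar a\gtrsim\frac{b\,\Gamma_t}{1+\delta t^2+\Lambda\Gamma_t}.$$

(Proof is in Appendix C.3.)

**Lemma 6 (Fluctuation caused by noise).** Suppose that the schedule is unimodal and $L\Gamma_t\ge32$. In Instance N, with $\bar\gamma=\Gamma_t/t$,

$$L\bar a^2\gtrsim\bar\gamma\sigma^2N(\bar\gamma L)/n .$$

(Proof is in Appendix C.4.)

**Theorem 2 (Exact rates).** Let $W$ be vertex-transitive and satisfy Assumption 1. Then (3) holds for all $T\ge1$, $L,R>0$ and $\sigma,b\ge0$. If $b\le LR$, then (4) holds as well. (Proof is in Appendix C.5.)

Fix a sufficiently large absolute constant $C$. The transient stage is the least $T_0$ such that $\mathcal E(T)\le C\sigma R/\sqrt{nT}$ for all $T\ge T_0$.

**Corollary 1 (Transient stage).** Regard $L,R,\sigma>0$ as constants. On every network, the transient stage is

$$O\big(nK^2+n^{3/5}(b/\delta)^{4/5}\big).$$

As $n\to\infty$, this order is exact on rings with weights $1/3$, and on every vertex-transitive family with $K\delta\to\infty$.

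*Proof.* For the upper bound, compare each term of (2) and (3) with $(nT)^{-1/2}$, using $K\ge1/\delta\ge1/3$.

Conversely, suppose that $\mathcal E(T)\le C\sigma R/\sqrt{nT}$ and $n$ is large. The heterogeneity term of (3) forces $T=\Omega(n^{3/5}(b/\delta)^{4/5})$. Since $\mathcal S^2=\sigma^2R^2N(\gamma_\sigma L)/(nT)$, the noise term forces $N(\gamma_\sigma L)=O(1)$, and thus $\gamma_\sigma^2=\Omega(n/T)$.

Fix $s\ge1$. If $K\delta\to\infty$, then $N(s/K)=1+s$ for large $n$. On a ring, $\ell_j\asymp(j/n)^2$ for $j\ge2$, which gives $N(s/K)\asymp\sqrt s$ for large $n$. In both cases $N(\gamma_\sigma L)=O(1)$ forces $\gamma_\sigma=O(1/K)$. Hence $T=\Omega(nK^2)$. ∎

On equally weighted tori of dimension $q=1,2,3$, we have $\ell_j\asymp(j/n)^{2/q}$ for $j\ge2$. Thus $K$ has order $n^2$, $n\log n$ and $n$, respectively. For the last row of Table 2, $K=(n-1)/\delta$.

**Remark 3 (The gain from warm-up).** On a ring, $N(a)\asymp1+n\sqrt a$ for $a\le1$. With $L=R=\sigma=b=1$ and $T\ge n$, Theorem 2 reads

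$$\mathcal E(T)\asymp\frac1{\sqrt{nT}}+\frac1{T^{3/5}}+\Big(\frac nT\Big)^{4/3},\qquad \mathcal E_\downarrow(T)\asymp\frac1{\sqrt{nT}}+\frac1{T^{3/5}}+\frac nT .$$

Reaching error $1/n$ takes $\Theta(n^{7/4})$ iterations with warm-up and $\Theta(n^2)$ with the best nonincreasing schedule. The bound in [1] gives $O(n^3)$. With $\sigma=0$, reaching a small error $\varepsilon$ takes $\Theta(1/\varepsilon+n/\varepsilon^{3/4})$ iterations with warm-up and $\Theta(n/\varepsilon)$ without it.

## 6 D²/Exact-Diffusion with a Rescaled Correction

The obstruction in Lemma 5 arises because each increase of the rate requires a larger correction. The nodes can supply that increase locally by replacing the second update in (5) with

$$\mathbf x^{(k+1)}=\bar W\Big(\boldsymbol\psi^{(k+1)}+\frac{\gamma_k}{\gamma_{k-1}}\big(\mathbf x^{(k)}-\boldsymbol\psi^{(k)}\big)\Big),\qquad\gamma_{-1}:=\gamma_0 .\tag{10}$$

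This keeps the multiplier in gradient units, as in the primal-dual form of NIDS [4]. It uses no additional samples or messages.

**Theorem 3 (Convergence with rescaling).** Let Assumptions 1–3 hold, and put $\kappa=(1+\delta/2)^{1/2}$. Run (10) with

$$\gamma_k=\gamma\,\kappa^{-(m-1-k)_+},\qquad\gamma=\min\{1/(2L),\ \gamma_\sigma,\ \kappa^{m-1}R\sqrt\delta/b\}.$$

If $\gamma LT\ge1$, then

$$\frac1n\sum_i\mathbb Ef(\hat x_i)-f^\star\lesssim\mathcal B+\frac{Rb}{\sqrt\delta\,T}\,e^{-\delta T/16}.$$

(Proof is in Appendix D.)

Comparing terms as in Corollary 1 gives the transient stage $O(nK^2+\delta^{-1}\log(1+b))$.

## 7 Conclusion and Discussion

For generally convex costs, D²/Exact-Diffusion retains a polynomial dependence on heterogeneity. Its best achievable heterogeneity term after $T$ iterations is the one in the D-SGD bound after $T^2$ iterations, and attaining it requires warm-up. Rescaling the correction makes this term exponentially small. For bounded heterogeneity, the transient stage is set by the noise, through the whole spectrum of $W$.

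Our lower bounds use vertex-transitivity and deterministic unimodal schedules. Irregular networks, and oscillating or adaptive schedules, remain open. We have also not determined the exact rate of nonincreasing schedules when $b>LR$, or whether the exponent $\delta T$ in Theorem 3 can be improved.

## Appendix A: Preliminaries and Proof of Lemma 1

**Smoothness and convexity.** Let $B_i(x)=f_i(x)-f_i(x^\star)-\nabla f_i(x^\star)^T(x-x^\star)$ and $B(\mathbf x)=\frac1n\sum_iB_i(x_i)$. By [19, Theorem 2.1.5],

$$B_i(x)\ge\frac{\|\nabla B_i(x)\|^2}{2L},\qquad\nabla B_i(x)^T(x-x^\star)\ge B_i(x)+\frac{\|\nabla B_i(x)\|^2}{2L},\tag{11}$$

and gradient steps with rate at most $1/L$ are nonexpansive. Smoothness and the first inequality give $B_i(x')\le2B_i(x)+L\|x-x'\|^2$. Take $x=x_i$ and $x'=x_j$, and average over $i,j$. Since $f-f^\star=\frac1n\sum_iB_i$,

$$\frac1n\sum_jf(x_j)-f^\star\le2B(\mathbf x)+2L|P\mathbf x|^2.\tag{12}$$

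**Noise.** For a deterministic complex matrix $A$, Assumption 3 gives

$$\mathbb E|A\mathbf s^{(k)}|^2\le\sigma^2\operatorname{tr}(A^*A)/n.\tag{13}$$

**Proof of Lemma 1.** Put $\mathbf c^{(k)}=\boldsymbol\psi^{(k)}-\mathbf x^{(k)}$. The second update in (5) reads $(I+M)\mathbf x^{(k+1)}=\boldsymbol\psi^{(k+1)}-\mathbf c^{(k)}$. Thus $\mathbf c^{(k+1)}=\mathbf c^{(k)}+M\mathbf x^{(k+1)}$ with $\mathbf c^{(0)}=0$, which gives (6).

The real part of $(I-\iota D)\mathbf z^{(k+1)}$ is the left side of (6), and its imaginary part is $\operatorname{Im}\mathbf z^{(k)}$. This proves (7). The remaining claims follow from $(I-\iota D)^*(I-\iota D)=I+M=\bar W^{-1}$ and from the imaginary part of $(I-\iota D)\mathbf z'=\mathbf z$. ∎

## Appendix B: Convergence Analysis

### B.1 Proof of Lemma 2

Let $\Pi$ project onto the eigenspaces of $M$ with $\ell_j\le\gamma L$, including the consensus direction. We isolate the noise in the other modes by setting

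$$\boldsymbol\zeta^{(0)}=0,\qquad\boldsymbol\zeta^{(k+1)}=U\big(\boldsymbol\zeta^{(k)}-\gamma_k(I-\Pi)\mathbf s^{(k)}\big).$$

Put $\mathbf q^{(k)}=\operatorname{Re}(\mathbf p^{(k)}+\boldsymbol\zeta^{(k)})$. The matrix $\boldsymbol\zeta^{(k)}$ is a sum of martingale differences. By (13) and $\sum_{r\ge1}(1+\ell)^{-r}=1/\ell$,

$$\mathbb E|\mathbf q^{(k)}|^2\le\nu^2:=\nu_0^2+\frac{\gamma^2\sigma^2}n\sum_{\ell_j>\gamma L}\frac1{\ell_j}.$$

Let $\mathbf r^{(k)}=\mathbf z^{(k)}-\mathbf x^\star-\mathbf p^{(k)}-\boldsymbol\zeta^{(k)}$ and $\mathbf h^{(k)}=\nabla f(\mathbf x^{(k)})-\mathbf G$. Since $U\mathbf x^\star=\mathbf x^\star$,

$$\mathbf r^{(k+1)}=U\big(\mathbf r^{(k)}-\gamma_k\mathbf h^{(k)}-\gamma_k\Pi\mathbf s^{(k)}\big),\qquad\operatorname{Re}\mathbf r^{(k)}=\mathbf x^{(k)}-\mathbf x^\star-\mathbf q^{(k)}.\tag{14}$$

**Descent.** Use (11), the bound $2\langle\mathbf h,\mathbf q\rangle\le|\mathbf h|^2/(2L)+2L|\mathbf q|^2$, and $\gamma_k\le1/(2L)$. They give

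$$|\mathbf r^{(k)}-\gamma_k\mathbf h^{(k)}|^2\le|\mathbf r^{(k)}|^2-2\gamma_kB(\mathbf x^{(k)})+2\gamma_kL|\mathbf q^{(k)}|^2 .$$

The noise in (14) adds at most $\gamma^2\sigma^2\operatorname{tr}\Pi/n$ in expectation. Also, $|\mathbf r^{(0)}|^2\le R^2+|\mathbf p^{(0)}|^2$. Apply (8) and sum over $k$. By the definition of $N$, for every $t\le T$,

$$\mathbb E|\mathbf r^{(t)}|^2+\sum_{k<t}\mathbb E\Big[|D\mathbf r^{(k+1)}|^2+2\gamma_kB(\mathbf x^{(k)})\Big]\le\rho^2.\tag{15}$$

Since $T-m\ge T/2$ and $\gamma_k\ge\gamma/2$ on the tail, the tail average of $\mathbb EB(\mathbf x^{(k)})$ is at most $2\rho^2/(\gamma T)$. By convexity, so is $\mathbb EB(\hat{\mathbf x})$.

**Consensus.** The forcing terms in (14) are real, so the second identity in (8) telescopes:

$$D\sum_{k=m}^{T-1}\operatorname{Re}\mathbf r^{(k)}=\operatorname{Im}\big(\mathbf r^{(T-1)}-\mathbf r^{(m-1)}\big).$$

Using $P=D^\dagger D$ and (15), we get $(\mathbb E|P\hat{\mathbf x}|^2)^{1/2}\le4\rho/(\sqrt\delta T)+\nu$. The definition of $\rho$ gives $L\nu^2\le\rho^2/(2\gamma T)$. Substitution in (12) proves (9).

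For Remark 2, apply (12) at each time and use $|P\mathbf x^{(k)}|^2\le2|D\mathbf r^{(k)}|^2/\delta+2|\mathbf q^{(k)}|^2$. By (15), the resulting tail average is at most $\rho^2\big(6/(\gamma T)+8L/(\delta T)\big)$. ∎

### B.2 Proof of Theorem 1

The hypothesis $\gamma LT\ge1$ implies $T\ge2$. Recall that $\mathbf 1^T\mathbf G=0$.

For (a), put $\eta=\gamma/T$ and

$$\mathbf p^{(k)}=-\eta M^\dagger\mathbf G-\iota\eta kD^\dagger\mathbf G .$$

Direct multiplication gives $(I-\iota D)\mathbf p^{(k+1)}=\mathbf p^{(k)}-\eta(k+1)\mathbf G$. We may take $\nu_0=\gamma b/(\delta T)$, and $|\mathbf p^{(0)}|\le\nu_0$. Hence

$$|\mathbf p^{(0)}|^2+2\gamma LT\nu_0^2\le\frac{3L\gamma^3b^2}{\delta^2T}\le3R^2.$$

For (b), take the constant sequence $\mathbf p^{(k)}=-\iota\gamma D^\dagger\mathbf G$. Then $\nu_0=0$ and $|\mathbf p^{(0)}|\le\gamma b/\sqrt\delta\le R$.

In both cases, $\gamma\le\gamma_\sigma$ gives $\rho^2\le6R^2$. Substituting the three possible values of $\gamma$ in (9) finishes the proof. ∎

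## Appendix C: Proofs of the Lower Bounds

Averaging (6) over the nodes gives $\bar x^{(k+1)}=\bar x^{(k)}-\gamma_k\bar g^{(k)}$. We also use $\prod_k(1-c_k)\ge1-\sum_kc_k$ for $c_k\in[0,1]$.

### C.1 Proof of Lemma 3

Both instances have exact gradients and a minimizer common to all nodes.

(a) Take $f_i(x)=(x-R)^2/(4\Gamma)$. Then $R-\bar x^{(k)}=R\prod_{s<k}(1-\gamma_s/(2\Gamma))$. This is always nonnegative, and it is at least $R/2$ when $\Gamma_k\le\Gamma$. The output is therefore at distance at least $R/4$ from the minimizer, and its error is at least $R^2/(64\Gamma)$.

(b) Put $\epsilon=1/(4(1+t\sqrt\delta))$ and

$$f_i(u,v)=\frac L4\|v+\epsilon(R-u)\theta_i\|^2,\qquad\text{so that}\qquad f(u,v)=\frac L4\big(\|v\|^2+\epsilon^2(R-u)^2\big).$$

These costs are $L$-smooth, with common minimizer $(R,0)$. Nonexpansiveness in (7) gives $|\mathbf z^{(k)}-\mathbf x^\star|\le R$, so $\bar u^{(k)}\le2R$ for all $k$.

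The point $\tilde x_i=(0,-\epsilon R\theta_i)$ also minimizes $f_i$. Since $M\tilde{\mathbf x}=\delta\tilde{\mathbf x}$, we have $|U\tilde{\mathbf x}-\tilde{\mathbf x}|\le\epsilon R\sqrt\delta$. Nonexpansiveness now gives $|\mathbf z^{(k)}-\tilde{\mathbf x}|\le\epsilon R(1+k\sqrt\delta)$, so $\bar u^{(k)}\le R/4$ for $k\le t$.

The output has $u\le R/4+2R/4=3R/4$. Its error is at least $L\epsilon^2R^2/64$. ∎

### C.2 Proof of Lemma 4

The parameters satisfy $\epsilon\le1$ and $\mu\le L/8$. The gradient of $\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ is zero on $\mathcal C$, and it equals $(u,v)$ when $u\le-\epsilon\|v\|$. Elsewhere it equals

$$\frac{\|v\|-\epsilon u}{1+\epsilon^2}\Big(-\epsilon,\frac v{\|v\|}\Big).$$

In all three regions,

$$\partial_u\varphi\le\mu u-\frac{\Lambda\epsilon}2(\|v\|-\epsilon u)_+,\qquad\nabla_v\varphi=c(u,v)\,v\quad\text{with }0\le c(u,v)\le\Lambda.\tag{16}$$

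Let $e_k=\mathbb E\bar u^{(k)}$. Dropping the positive part in (16) gives $e_{k+1}\ge(1-\gamma_k\mu)e_k$, so $e_k\ge0$ for all $k$. Replacing the positive part by its argument, and using $\mu+\Lambda\epsilon^2/2\le1/(2\Gamma_t)$, gives

$$e_{k+1}\ge\Big(1-\frac{\gamma_k}{2\Gamma_t}\Big)e_k+\frac{\Lambda\epsilon}2\gamma_ka_k .$$

Hence $e_t\ge\Lambda\epsilon\Gamma_t\bar a/4$. For $k\ge t$ with $\Gamma_k\le\Gamma$, the first recursion gives $e_k\ge3e_t/4$. Since $\varphi\ge\mu u^2/2$, Jensen's inequality yields

$$\mathrm{Err}\ge\frac\mu2\Big(\frac{3\omega}{16}\Lambda\epsilon\Gamma_t\bar a\Big)^2\gtrsim\omega^2\frac{\Gamma_t}\Gamma\Lambda\bar a^2.\qquad∎$$

### C.3 Proof of Lemma 5

Let $\alpha_k=\langle\Theta,\mathbf v^{(k)}\rangle$ and $S_k=\delta\sum_{s=1}^k\alpha_s$. The rows of $\Theta$ are unit vectors, so $|\alpha_k|\le a_k$. Take the inner product of the $v$-block of (6) with $\Theta$. By (16),

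$$\gamma_kb=\alpha_k-\alpha_{k+1}-S_{k+1}-\gamma_kh_k,\qquad|h_k|\le\Lambda a_k.\tag{17}$$

Put $\eta=\Gamma_t/(16t)$. By unimodality, $J=\{k<t:\gamma_k\ge\eta\}$ is an interval $[k_1,k_2]$, and the schedule is nondecreasing before $k_1$. The mass $\Gamma_J=\sum_{k\in J}\gamma_k$ is at least $15\Gamma_t/16$.

**Step 1: the size of the correction.** Let $\mathbf z_v^{(k)}$ be the $v$-block of $\mathbf z^{(k)}$, and put $\mathbf o(\gamma)=-\iota\gamma b\Theta/\sqrt\delta$. Then $U(\mathbf o(\gamma)-\gamma b\Theta)=\mathbf o(\gamma)$. By (16), the step along $\nabla_v\varphi$ multiplies each $v_i$ by a number in $[0,1]$. Since $\mathbf o(\gamma)$ is purely imaginary,

$$|\mathbf z_v^{(k+1)}-\mathbf o(\gamma_k)|\le|\mathbf z_v^{(k)}-\mathbf o(\gamma_k)|.$$

Set $\gamma_{-1}=0$. While the schedule is nondecreasing, induction gives $|\mathbf z_v^{(k)}-\mathbf o(\gamma_{k-1})|\le\gamma_{k-1}b/\sqrt\delta$. Since $S_k=\sqrt\delta\langle\Theta,\operatorname{Im}\mathbf z_v^{(k)}\rangle$, we obtain $|S_{k_1}|\le2\eta b$. For $k\in J$, it follows that

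$$|S_k|\le2\eta b+\delta\sum_{s\in J}a_s\le2\eta b+16\delta t\bar a.\tag{18}$$

**Step 2: summation against a tent.** For $k_1-1\le k\le k_2$, let

$$\chi_k=\min\Big\{\sum_{s=k_1}^k\gamma_s,\ \sum_{s=k+1}^{k_2}\gamma_s\Big\}.$$

This sequence vanishes at both ends, is at most $\Gamma_t/2$, and satisfies $|\chi_k-\chi_{k-1}|\le\gamma_k$. Compare $\sum\gamma_k\chi_k$ with the integral of the 1-Lipschitz function $\min\{s,\Gamma_J-s\}$ over $[0,\Gamma_J]$. Since $\gamma_k\le1/L\le\Gamma_t/8$,

$$\sum_{k\in J}\gamma_k\chi_k\ge\frac{\Gamma_J^2}4-\frac12\sum_{k\in J}\gamma_k^2\ge\frac{\Gamma_t^2}8 .$$

Multiply (17) by $\chi_k$ and sum over $k_1\le k<k_2$. Summation by parts and (18) give

$$\frac{b\Gamma_t^2}8\le\Gamma_t\bar a+\frac{t\Gamma_t}2\big(2\eta b+16\delta t\bar a\big)+\frac{\Lambda\Gamma_t^2}2\bar a .$$

Since $t\eta=\Gamma_t/16$, this rearranges to $b\Gamma_t/16\le(1+8\delta t^2+\Lambda\Gamma_t/2)\,\bar a$. ∎

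### C.4 Proof of Lemma 6

**Step 1: a spectral estimate.** For an integer $\tau\ge1$, let

$$Y=\sum_{r=1}^\tau\operatorname{tr}\bar W^r,\qquad X=\sum_{r=1}^\tau\operatorname{tr}\big[(\operatorname{Re}U^r)^2\big].$$

We claim that

$$12X\ge Y\ge\tau N(1/\tau)/2.\tag{19}$$

The second inequality follows from $\sum_{r=1}^\tau(1+\ell)^{-r}\ge\tau/(1+\tau\ell)$.

For the first, write $\sqrt{\ell_j}=\tan\vartheta_j$. The eigenvalues of $U$ are $e^{\iota\vartheta_j}\cos\vartheta_j$, so $X=\sum_{r,j}\cos^{2r}\vartheta_j\cos^2(r\vartheta_j)$. Pair the terms $r$ and $2r$, and use $\cos^2y+\cos^22y\ge7/16$. This gives

$$2X\ge\frac7{16}\sum_{1\le r\le\tau/2}\operatorname{tr}\bar W^{2r}.$$

The term $r=1$ gives $X\ge\operatorname{tr}\bar W^2\ge(\operatorname{tr}\bar W)^2/n\ge\frac12\operatorname{tr}\bar W$. Therefore

$$Y\le\operatorname{tr}\bar W+2\sum_{1\le r\le\tau/2}\operatorname{tr}\bar W^{2r}\le\Big(2+\frac{64}7\Big)X\le12X .$$

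**Step 2: a short window.** Suppose that $\eta\le\gamma_s\le2\eta$ for $k-\tau\le s<k$, and that $(\tau-1)\eta L\le1/20$. We show that

$$a_k\ge\frac{\eta\sigma}{20}\sqrt{\tau N(1/\tau)/n}.\tag{20}$$

Within the window, represent the noise as $\gamma_s\mathbf s^{(s)}=\eta\boldsymbol\xi^{(s)}+(\gamma_s^2-\eta^2)^{1/2}\boldsymbol\xi'^{(s)}$. Here $\boldsymbol\xi^{(s)}$ and $\boldsymbol\xi'^{(s)}$ are independent and have the Gaussian law of $\mathbf s^{(s)}$. Construct a second run by replacing only the $\boldsymbol\xi^{(s)}$ with independent copies $\tilde{\boldsymbol\xi}^{(s)}$. The two runs have the same law. Let $\mathbf d^{(s)}$ be the difference of their complex states, and define

$$\boldsymbol\zeta^{(k-\tau)}=0,\qquad\boldsymbol\zeta^{(s+1)}=U\big(\boldsymbol\zeta^{(s)}-\eta(\boldsymbol\xi^{(s)}-\tilde{\boldsymbol\xi}^{(s)})\big).$$

Throughout the window, $\mathbb E|\boldsymbol\zeta^{(s)}|^2\le V^2:=2\eta^2\sigma^2Y/n$.

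Put $\Delta_s=(\mathbb E|\mathbf d^{(s)}-\boldsymbol\zeta^{(s)}|^2)^{1/2}$. Then $\Delta_{k-\tau+1}=0$, and $L$-smoothness gives $\Delta_{s+1}\le\Delta_s+2\eta L(\Delta_s+V)$. Hence $\Delta_k\le(e^{1/10}-1)V$.

By vertex-transitivity, the $v$-coordinate of each row of $\operatorname{Re}\boldsymbol\zeta^{(k)}$ is a centered Gaussian with variance $2\eta^2\sigma^2X/n\ge V^2/12$. Consequently,

$$2a_k\ge\frac1n\sum_i\mathbb E|v_i^{(k)}-\tilde v_i^{(k)}|\ge\frac V{\sqrt{6\pi}}-\Delta_k\ge\frac V{10}.$$

Together with (19), this proves (20).

**Step 3: locating the windows.** Let $\eta_j=2^{j-1}\bar\gamma$ for $j\ge0$. By unimodality, each set $\{k<t:\eta_j\le\gamma_k<2\eta_j\}$ consists of at most two intervals. Call the sum of the rates over a set its mass.

The steps with $\gamma_k<\eta_0$ have mass at most $\Gamma_t/2$. The intervals of length one have total mass at most $\sum_{\eta_j\le1/L}4\eta_j\le8/L\le\Gamma_t/4$. Since $2\sum_j2^{-j/3}<10$, some interval $I$ of length $|I|\ge2$, at a level $\eta=\eta_j$, has mass at least $2^{-j/3}\Gamma_t/40$. In particular, $\eta|I|\gtrsim2^{-j/3}\Gamma_t$.

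Take $\tau=\min\{\lfloor|I|/2\rfloor,\lceil1/(20\eta L)\rceil\}$. Then $\eta\tau\gtrsim2^{-j/3}/L$. Also $1/\tau\ge\bar\gamma L/3$, so $N(1/\tau)\ge N(\bar\gamma L)/3$. Inequality (20) applies to the last $|I|-\tau\ge|I|/2$ indices of $I$. Thus

$$\Gamma_t\bar a\gtrsim\eta|I|\,\sigma\sqrt{\frac{\eta\cdot\eta\tau\cdot N(\bar\gamma L)}n}\gtrsim2^{-j/3}\Gamma_t\,\sigma\sqrt{\frac{2^{2j/3}\,\bar\gamma N(\bar\gamma L)}{Ln}}.$$

The powers of two cancel, which proves the lemma. ∎

### C.5 Proof of Theorem 2

Only the lower bounds remain. Fix a unimodal schedule and weights. Lemma 3, with $\Gamma=T/L$ and $t=T$, gives

$$\mathrm{Err}\gtrsim\frac{LR^2}T+\frac{LR^2}{1+\delta T^2}.\tag{21}$$

To prove (3), it now suffices to show, for each finite $\gamma\in\{\gamma_\sigma,\gamma_b\}$, that

$$\mathrm{Err}\gtrsim\min\{LR^2,\ R^2/(\gamma T)\}.\tag{22}$$

**Choosing a time scale.** Put $\Gamma_*=\max\{\gamma T,32/L\}$. If the indices with $\Gamma_k\le\Gamma_*$ carry at least half of the weight, Lemma 3(a) proves (22).

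Otherwise, since $\sum_{j\ge0}2^{-j/2}<4$, some set $\{k:2^j\Gamma_*<\Gamma_k\le2^{j+1}\Gamma_*\}$ has weight $\omega\ge2^{-j/2}/8$. Let $t$ be its first index and $\Gamma=2^{j+1}\Gamma_*$. Then $\Gamma_t/\Gamma\ge1/2$ and $\omega^2\ge\Gamma_*/(64\Gamma_t)$. For any admissible $\Lambda$, Lemma 4 gives

$$\mathrm{Err}\gtrsim\frac{\Gamma_*}{\Gamma_t}\Lambda\bar a^2.\tag{23}$$

**The case $\gamma=\gamma_\sigma$.** Use Instance N with $\Lambda=L/2$. We have $\bar\gamma\ge\Gamma_*/t\ge\gamma$. By Lemma 6 and (23),

$$\mathrm{Err}\gtrsim\frac{\Gamma_*}t\cdot\frac{\sigma^2N(\bar\gamma L)}n\ge\frac{\gamma\sigma^2N(\gamma L)}n=\frac{R^2}{\gamma T}.$$

**The case $\gamma=\gamma_b$.** If $\delta T^2\le\max\{1,\gamma LT\}$, then (22) follows from (21). Otherwise, use Instance H with $\Lambda=\min\{L/2,\delta T^2/\Gamma_t\}$. Then $\Lambda\Gamma_t\ge\max\{1,\gamma LT/2\}$, and Lemma 5 gives $\bar a\gtrsim b\Gamma_t/(\delta T^2)$. By (23),

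$$\mathrm{Err}\gtrsim\frac{\Gamma_*\,\Lambda\Gamma_t\,b^2}{\delta^2T^4}\gtrsim\frac{L\gamma^2b^2}{\delta^2T^2}=\frac{R^2}{\gamma T}.$$

This proves (3).

**Nonincreasing schedules.** These are unimodal, so the bounds above apply. It remains to show $\mathrm{Err}\gtrsim\min\{LR^2,Rb/(\sqrt\delta T)\}$ when $b\le LR$.

Let $t=\lceil\delta^{-1/2}\rceil$, so that $\delta t^2\le8$. If $\sum_{k\le t}w_k\ge3/4$, Lemma 3(b) gives $\mathrm{Err}\gtrsim LR^2$. Otherwise $t<T$, the indices $k\ge t$ have weight at least $1/4$, and monotonicity gives $\Gamma_T\le T\Gamma_t/t$. There are two cases.

- If $\Gamma_t<8/L$, Lemma 3(a) with $\Gamma=8T/(tL)$ gives $\mathrm{Err}\gtrsim LR^2t/T\ge Rbt/T$.
- If $\Gamma_t\ge8/L$, use Instance H with $\Lambda=1/\Gamma_t$ and $\Gamma=\Gamma_T$. Lemma 5 gives $\bar a\gtrsim b\Gamma_t$, so Lemma 4 gives $\mathrm{Err}\gtrsim b^2\Gamma_t^2/\Gamma_T$. Lemma 3(a) also gives $\mathrm{Err}\gtrsim R^2/\Gamma_T$. The geometric mean of these two bounds is $Rb\,\Gamma_t/\Gamma_T\ge Rbt/T$.

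Since $t\ge\delta^{-1/2}$, (4) follows. ∎

## Appendix D: Proof of Theorem 3

Let $\tau_k=\gamma_k/\gamma_{k-1}\in[1,\kappa]$, with $\gamma_T:=\gamma$. Under (10), the correction of Appendix A satisfies $\mathbf c^{(k+1)}=\tau_k\mathbf c^{(k)}+M\mathbf x^{(k+1)}$. Redefine $\mathbf z^{(k)}=\mathbf x^{(k)}+\iota\tau_kD^\dagger\mathbf c^{(k)}$. Then

$$\mathbf z^{(k+1)}=U_k\big(\mathbf z^{(k)}-\gamma_k\mathbf g^{(k)}\big),$$

where the real-linear map $U_k$ applies $U$ and then multiplies the imaginary part by $\tau_{k+1}$. The sequence $\mathbf p^{(k)}=-\iota\gamma_kD^\dagger\mathbf G$ satisfies $\mathbf p^{(k+1)}=U_k(\mathbf p^{(k)}-\gamma_k\mathbf G)$. Its real part is zero, and $|\mathbf p^{(0)}|\le\gamma_0b/\sqrt\delta\le R$.

We repeat the proof of (9) with $U_k$ in place of $U$. That proof uses three properties.

1. *Nonexpansiveness.* On a mode $j\ge2$, the map $U_k$ multiplies squared norms by at most $\kappa^2/(1+\ell_j)\le1$. On the consensus mode, all imaginary parts vanish and $U_k$ acts as the identity.
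2. *The noise bound.* The geometric sum $1/\ell_j$ becomes $\kappa^2/(1+\ell_j-\kappa^2)\le5/\ell_j$. The noise parts of $\nu^2$ and $\rho^2$ grow by a factor of at most five.
3. *Telescoping on the tail.* We have $U_k=U$ for $k\ge m-1$, so this step is unchanged.

Thus (9) holds with $\rho^2\le12R^2$. Substituting the value of $\gamma$ bounds the error by a constant multiple of $\mathcal B+\kappa^{-(m-1)}Rb/(\sqrt\delta T)$.

Finally, $\log(1+\delta/2)\ge0.3\,\delta$ for $\delta\le3$, and $m-1\ge(T-3)/2$. Hence $\kappa^{-(m-1)}\le2e^{-\delta T/16}$. ∎
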